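# Optimal Radii for Bellman Residual Orthogonalization under Adaptive Logging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanette and Wainwright obtain confidence intervals and oracle inequalities for offline reinforcement learning by testing the Bellman residual along a class of test functions. Their bounds are governed by a radius that contains the full regression complexity of the test class. We determine how far any procedure can lower this radius when the data are logged in $R$ adaptive rounds. For symmetric convex test classes with entropy exponent $\alpha\in[1,2)$, we give matching upper and lower bounds, up to logarithms, in the sample size, the number of predictors and the number of rounds. With i.i.d. data and few predictors, the optimal radius is polynomially smaller than theirs. It then grows as $\sqrt R$ until it meets their bound. Kernel classes obey a different law, which we also determine. Under sufficiently adaptive logging, the original radius is optimal for every symmetric convex class of the given entropy.

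## 1 Introduction

Offline reinforcement learning (RL) uses logged transitions from an unknown Markov decision process (MDP) to evaluate and select policies. Many model-free methods discard an action-value function when its Bellman residual correlates with some member of an auxiliary class. Zanette and Wainwright [ZW22] gave a general analysis of this principle. Their error bounds are a coverage factor times $\sqrt{\rho/n}$, where $n$ is the sample size and $\rho$ is a *radius*.

Suppose that the test class has metric entropy of order $u^{-\alpha}$ at scale $u$, with $0<\alpha<2$, and that there are at most $N$ predictors and $N$ policies. Up to a logarithm, their radius is
$$\rho\asymp H+L,\qquad\text{where}\quad H=n^{\alpha/(2+\alpha)}\quad\text{and}\quad L=\log_2N .$$
They observe that $H/n$ is the minimax rate for regression over such a class, but give no lower bound for the RL problem.

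Their theorem lets the logging distribution change after every sample. Datasets often come from a small number of deployments instead. We therefore ask for the best radius when the logger adapts only between $R$ rounds, so that $R=1$ gives i.i.d. data and $R=n$ gives the model of [ZW22]. For $RL\le H$, the answer is as follows, up to logarithms.

| Test class | Optimal radius | Reaches $H$ at |
|---|---|---|
| Worst symmetric convex class, $1\le\alpha<2$ | $H\min\{1,\ \sqrt R\,(L/H)^{(2-\alpha)/4}\}$ | $R=(H/L)^{1-\alpha/2}$ |
| Kernel ball with exponent $0<\alpha<2$ | $H\,(RL/H)^{2/(4+\alpha)}$ | $R=H/L$ |

The first row also holds for $\alpha<1$ when $R=1$. As an example, take $\alpha=1$ and fixed $N$. The radius $n^{1/3}$ improves to $\sqrt R\,n^{1/4}$ for every symmetric convex class, and $n^{1/6}$ rounds can erase the gain.

**Lower bounds.** We give two constructions, and both apply to arbitrary procedures.

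1. Theorem 1 builds a convex class indexed by a tree. The logger reveals where the Bellman residual was in the previous round, but adds decoys that make this information useless for identifying the true predictor.
2. Theorem 3 applies to every test class. In each round, the residual is recentered at its posterior mean, which removes the correlation between rounds.

**Upper bounds.** Theorem 2 attains the first row for every symmetric convex class, without knowing the logging distributions. It splits each test function, using unlabeled samples, into a low-dimensional part and two small remainders. Theorem 4 attains the second row.

Appendix A discusses earlier work and the ideas that we borrow.

## 2 Background and set-up

We write $c,C$ for positive constants that depend only on the entropy parameters below. We write $a\lesssim b$ when $a\le C(\log n)^Cb$. Throughout, $n$ exceeds a constant of this kind.

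### 2.1 Markov decision processes and logged data

Consider an MDP with discount factor $\gamma$, rewards in $[0,1]$ and a known start distribution $\nu_{\rm start}$. A policy $\pi$ has action-value function $Q^\pi$ and value $V^\pi=\mathbb E_{S\sim\nu_{\rm start}}Q^\pi(S,\pi)$. The temporal difference (TD) error of a predictor $Q$ on a transition $(s,a,r,s^+)$ is $Q(s,a)-r-\gamma Q(s^+,\pi)$. Its conditional mean given $(s,a)$ is the Bellman error $\mathcal B^\pi Q(s,a)$.

**Assumption 1 (Logging in $R$ rounds).** The dataset consists of $R$ rounds of $B=n/R$ transitions. Given the earlier rounds, the transitions of round $t$ are i.i.d., with $(s,a,o)\sim\mu_t$. Here $o$ is an optional identifier, and $\mu_t$ is an unknown function of the earlier rounds.

This is a special case of the adapted datasets of [ZW22]. As there, the reference measure is $\mu=R^{-1}\sum_t\mu_t$, which may be random.

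### 2.2 Function spaces

The learner has a policy class $\Pi$ and a class $\mathcal Q$ of predictors with values in $[-1,1]$. Each has at most $N\ge2$ elements.

**Assumption 2 (Realizability).** We have $Q^\pi\in\mathcal Q$ for all $\pi\in\Pi$.

The test class $\mathcal F$ consists of functions $f:\mathcal X\to[-1,1]$ of a *context* $X$. The context is a known function of $(s,a,o)$, possibly the identity. Write $\mathcal N_u$ for the covering number in the sup-norm. Our entropy condition is
$$\log\mathcal N_u(\mathcal F)\le Au^{-\alpha}\quad\text{for all }u>0,\qquad\text{where }0<\alpha<2.\tag{1}$$

### 2.3 Form of guarantees

Up to a factor of four in $\rho$, the population feasible set of [ZW22] is
$$\mathcal C^\pi(\rho)=\Big\{Q\in\mathcal Q:\ |\langle f,\mathcal B^\pi Q\rangle_\mu|\le\sqrt{\tfrac\rho n}\sqrt{\|f\|_\mu^2+\tfrac\rho n}\ \text{ for all }f\in\mathcal F\Big\}.$$
Their evaluation uncertainty is $\Delta^\pi(\rho)=\max_{Q\in\mathcal C^\pi(\rho)}|\mathbb E_{\nu_{\rm start}}Q(S,\pi)-V^\pi|$. Their guarantees for intervals and for a selected policy $\tilde\pi$ are
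$$V^\pi\in[\widehat V^\pi_{\min},\widehat V^\pi_{\max}]\subseteq[V^\pi-\Delta^\pi(\rho),\,V^\pi+\Delta^\pi(\rho)]\quad\text{for all }\pi\in\Pi,\tag{2a}$$
$$V^{\tilde\pi}\ge\max_{\pi\in\Pi}\{V^\pi-\Delta^\pi(\rho)\}.\tag{2b}$$

Fix $(\mathcal F,n,R,N)$. A radius is *attainable* if some procedure satisfies both guarantees with probability at least $0.9$ on every instance obeying Assumptions 1 and 2. It is *unattainable* if, for each guarantee separately, every procedure fails with probability at least $1/3$ on some such instance.

To prove attainability, it suffices to construct sets with
$$Q^\pi\in\widehat{\mathcal C}^\pi\subseteq\mathcal C^\pi(\rho)\quad\text{for all }\pi\in\Pi.\tag{3}$$
The extreme values predicted by $\widehat{\mathcal C}^\pi$ then satisfy (2a), and the policy with the largest lower estimate satisfies (2b).

## 3 Convex test classes

Define
$$\rho_{\rm cvx}=\sqrt R\;n^{\alpha/4}L^{(2-\alpha)/4}=\sqrt R\;H\,(L/H)^{(2-\alpha)/4}.$$

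**Theorem 1 (Lower bound).** *Let $RL\le H$. Suppose that either $1\le\alpha<2$, or $R=1$ and $0<\alpha<2$. There is a symmetric convex class satisfying (1) with $A=1$ for which the radius $\min\{H,\rho_{\rm cvx}\}/(\log n)^C$ is unattainable.*

**Theorem 2 (Upper bound).** *Let $RL\le H$ and $0<\alpha<2$. For every symmetric convex class satisfying (1), the radius $C(\log n)^C\rho_{\rm cvx}$ is attainable.*

See Appendices B.2 and C.2 for the proofs. Together with the radius of [ZW22, Theorem 3 and Corollary 2], these results give the first row of the table.

**Size of the error.** All our lower bounds use two policies whose values differ by a free parameter $\Gamma\le1$. Choose $\Gamma=\sqrt{K\rho/n}$, where $\rho$ is the unattainable radius. On the failure event, $\Delta^\pi(\rho')\le\sqrt{K\rho'/n}$ for every $\rho'$, so the off-policy cost coefficient of [ZW22] is $O(K)$ at all radii. Nevertheless, the evaluation error or the suboptimality is at least $\frac12\sqrt{K\rho/n}$.

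**The role of convexity.** Without convexity, the radius $cH$ can be unattainable even when $R=1$ and $N=2$. An example is given at the end of Appendix B.3.

## 4 Individual test classes

Theorem 1 concerns a worst-case class. The next result limits the improvement for any given class.

**Theorem 3 (Lower bound for every class).** *Let $\nu$ be a distribution on $\mathcal X$, and let $h\ge14$ and $0<\kappa\le1$. Suppose that $\mathcal F$ contains at least $e^h$ functions with $L^2(\nu)$-norms at most $\epsilon$ and pairwise distances at least $\kappa\epsilon$. Then the radius*
$$c_\kappa\min\Big\{n\epsilon^2,\ L+\min\{h,\sqrt{hRL}\}\Big\}$$
*is unattainable, even if the contexts are i.i.d. from $\nu$.*

For classes with polynomial entropy, this leads to the quantity
$$\rho_{\rm ker}=H\min\{1,RL/H\}^{2/(4+\alpha)}.$$

**Corollary 1.** *Let $\mathcal F$ be symmetric and convex, and let it satisfy (1). Suppose that for some $\nu$, its $L^2(\nu)$ metric entropy is at least $A'u^{-\alpha}$ for all small $u$, where $A'>0$. If $L\le n$, then the radius $c(\rho_{\rm ker}+L)$ is unattainable.*

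See Appendix B.3 for the proofs. In particular, when $RL\ge H$, the radius of [ZW22] is optimal for every such class, up to a logarithm.

Kernel classes attain this limit. Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space whose feature map satisfies $\|K_x\|\le1$. Define
$$\Sigma_\nu=\mathbb E_\nu[K_X\otimes K_X],\qquad D(\lambda)=\sup_\nu\operatorname{tr}\big[\Sigma_\nu(\Sigma_\nu+\lambda)^{-1}\big].$$

**Theorem 4 (Kernel classes).** *If $\rho^2\ge RL\max\{D(\rho/n),RL\}$, then the radius $C(\log n)^C\rho$ is attainable. Under (1) and for $RL\le H$, one may take $\rho=C\rho_{\rm ker}$.*

See Appendix C.3 for the proof.

**Scope.** The upper bounds use Assumption 2, whereas [ZW22] require only weak realizability. They also use the locations of the round boundaries. The lower bounds hold despite these advantages. The procedure behind Theorem 2 is not computationally efficient. For $\alpha<1$ and growing $R$, our bounds for the worst convex class do not match in general, and we leave that case open.

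## A Additional literature

Finite-sample analyses of Bellman residual methods typically charge for the entropy or critical radius of the test class [UIJ+21, ZW22]. The lower bounds of [FKSX22, JRSW24] show that realizability and bounded density ratios do not suffice for learning. They do not address the radius for a given test class. Liu, Snyder and Wei [LSW26] use pairs of samples from a common logging policy to learn under low Bellman rank. In linear regression, adaptive collection is known to cost a dimension factor [KDL+21].

For $R=L=1$, the exponents in our table coincide with classical Gaussian detection rates for ellipsoids [IS03] and $\ell_1$-type bodies [LS99, Bar02]. In that case, Theorem 3 is of the same type as the comparison between testing and estimation that Jia and Polyanskiy [JP25] prove for orthosymmetric sets. We do not claim those exponents as new. Our contribution is the sharp joint dependence on rounds and predictors, together with an upper bound for all symmetric convex classes under unknown, changing designs.

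Several ingredients are borrowed.

- Cross products of independent residual averages are familiar from weak instruments [MS22] and regularized kernel tests [HSL24].
- Recentering a signal at its posterior mean recalls Kyle's insider [Kyl85]. Our choice of a favorable time window is the pinning argument [Mon08].
- Trees are the standard way to separate sequential from classical complexity [RST15].
- Lemma 4 is a form of the Milman–Pisier theorem [MP87]. The polynomial argument in Lemma 3 is modeled on Pisier's bound for the Rademacher projection [Pis89].

## B Proofs of the lower bounds

### B.1 From hidden signals to MDPs

Fix a noise law $\mathsf n$ on $\mathbb R$ and a score $\psi:\mathbb R\to[-1,1]$ with mean zero under $\mathsf n$. A *strategy* first draws a hidden variable $\xi$. In round $t$, as a function of $\xi$ and the earlier rounds, it selects a law for a triple $(X,U,W)$ such that
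$$\mathbb E[\psi(U)\mid X]=\mathbb E[\psi(W)\mid X]=:b_t(X).$$
It then draws $B$ independent triples. Write $\mu_t$ for the law of $X$. The strategy is *$\rho$-visible* if, with probability at least $0.9$, some $f\in\mathcal F$ satisfies
$$\Big|\frac1{8R}\sum_t\langle f,b_t\rangle_{\mu_t}\Big|>\sqrt{\tfrac\rho n}\sqrt{\|f\|_\mu^2+\tfrac\rho n}.\tag{4}$$
For a law $P$ of the $n$ triples, define
$$\mathcal I(P)=\mathrm{KL}\big(P\,\|\,P_{X,U}\otimes\mathsf n^{\otimes n}\big).$$
Replacing the marginal $P_{X,U}$ by any other law can only increase this divergence.

**Lemma 1.** *There is a universal $c_0>0$ with the following property. Suppose that the triples of a $\rho$-visible strategy are within total variation $0.01$ of a law $P$ with $\mathcal I(P)\le c_0L$. Then $\rho$ is unattainable.*

*Proof.* Let $N'=\lfloor N/2\rfloor$ and $\gamma=1/2$. There are two actions, and $\Pi$ consists of the two constant policies. An instance is indexed by $\xi$ and $j^*\in[2N']$. For $v=(v_0,\dots,v_{2N'})$, put
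$$q_j(v)=\tfrac12+\tfrac14\big(\psi(v_0)-\psi(v_j)\big)\in[0,1].$$
Besides an absorbing state with zero reward, there are three kinds of states.

- At the start state, action $a$ earns $\Gamma\mathbf 1\{a\equiv j^*\bmod2\}$ and leads to absorption.
- A state $(x,\mathfrak h)$ has context $x$, and $\mathfrak h$ lists the pairs $(X,v)$ observed in earlier rounds. It earns zero and leads to a vector $v$. The pair $(v_0,v_{j^*})$ follows the strategy's law of $(U,W)$ given $X=x$, with coordinates $0$ and $j^*$ of $\mathfrak h$ as the past. The other coordinates are independent draws from $\mathsf n$.
- A state $v$ earns $q_{j^*}(v)$ and leads to absorption.

The logger samples $(X,\mathfrak h)$ with $X\sim\mu_t$ and the actual history $\mathfrak h$, and takes action $0$.

Let $Q_j$ equal $\Gamma\mathbf 1\{a\equiv j\bmod 2\}$, $1/4$ and $q_j(v)$ on the three kinds of states, and zero at absorption. Then $Q^\pi=Q_{j^*}$ for both policies. For $j\ne j^*$, the Bellman error of $Q_j$ on the states of round $t$ is $-b_t/8$. Hence (4) implies $\Delta^\pi(\rho)=0$, and either guarantee then forces the learner to identify the parity of $j^*$.

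Let $P_j$ be the law of the data when $j^*=j$ and the triples follow $P$. Let $P_\circ$ be the law under which $(X,v_0)\sim P_{X,U}$ and all other coordinates are independent noise. Under $P_\circ$, conditionally on the whole sequence $(X,v_0)$, the ratios $Z_j=dP_j/dP_\circ$ are i.i.d. with mean one. Truncate them at $\sqrt{N'}$ and use $\mathbb E_{P_j}(\log Z_j)_+\le\mathcal I(P)+1$. For the average over either parity, this gives
$$\mathbb E_\circ\Big|\frac1{N'}\sum_jZ_j-1\Big|\le2P_1(Z_1>\sqrt{N'})+N'^{-1/4}\le\frac{4(\mathcal I(P)+1)}{\log N'}+N'^{-1/4}.$$
If $N$ exceeds a universal constant and $c_0$ is small, each parity mixture is within total variation $0.05$ of $P_\circ$. For smaller $N$, Pinsker's inequality gives the same conclusion after reducing $c_0$.

The two actual mixtures are therefore within $0.12$ of each other, so any guess of the parity errs with probability at least $0.44$. With probability at least $0.34$, it errs while (4) holds. This is an average over instances, so it holds for at least one. ∎

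### B.2 Proof of Theorem 1

Set $\rho=\min\{H,\rho_{\rm cvx}\}$, $\tau=\rho/R$ and $\ell=\log n$. Let $k$ be the largest power of two not exceeding $\rho^2/(RL)$. Since $(n/L)^{\alpha/2}\ge H\ge RL$, we have $\rho\ge RL$. Consequently
$$1\le\tau\le2k,\qquad k\le(n/L)^{\alpha/2},\qquad \frac{R\tau^2}{k}\le2L,\qquad\frac Bk\ge\frac n{H^2}=n^{\frac{2-\alpha}{2+\alpha}}.\tag{5}$$

**The test class.** Let $\chi_1,\dots,\chi_k:[k]\to\{\pm1\}$ be the rows of a Hadamard matrix, and write $g_\sigma=\sum_j\sigma_j\chi_j$. Define the alphabet
$$\mathcal S=\big\{\sigma\in\{0,\pm1\}^k:\ \|\sigma\|_1\le\tau\ell^2,\ \|g_\sigma\|_\infty\le\sqrt\tau\,\ell^2\big\}.$$
It satisfies $\log|\mathcal S|\lesssim\tau$.

Consider the tree of strings over $\mathcal S$ of length at most $R$. A context is a pair $(v,x)$, where $v$ is an internal node and $x\in[k]$ is a *cell*. For a leaf $w$, set
$$f_w(v,x)=\begin{cases}a\,g_{w_t}(x)&\text{if }v=(w_1,\dots,w_{t-1})\text{ for some }t\le R,\\0&\text{otherwise.}\end{cases}$$
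Here $a=a_0/\sqrt B$, with $a_0\le1$ chosen below. Let $\mathcal K$ be the convex hull of these functions, which contains zero. Take $\mathcal F=\mathcal K-\mathcal K$.

Put $G=a\sqrt\tau\ell^2$ and $\Lambda=a\tau\ell^2$. Every member of $\mathcal K$ is bounded by $G\le1/2$.

**Entropy of the class.** Let $\mathcal W$ be the convex hull of $\{\pm\chi_j\}$. For $y\ge1$, each member of $\mathcal W$ is within $1/y$ of an average of $Cy^2\log(2k)$ signed rows. This follows by sampling rows and applying Hoeffding's inequality (Maurey's method). A volume bound also gives $\log\mathcal N_{1/y}(\mathcal W)\le k\log(3y)$. Using the first bound for $y\le\sqrt k$ and the second otherwise,
$$\log\mathcal N_{1/y}(\mathcal W)\lesssim k^{1-\alpha/2}y^\alpha\qquad\text{for all }y>0.\tag{6}$$

We claim that
$$\log\mathcal N_u(\mathcal K)\lesssim\big(\rho\,G^\alpha+k^{1-\alpha/2}\Lambda^\alpha\big)u^{-\alpha}.\tag{7}$$
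If $R=1$, this follows from (6) and $\mathcal K\subseteq\Lambda\mathcal W$. Otherwise $\alpha\ge1$, and we may assume $u<G$. Set $J=\lceil G/u\rceil\le2(G/u)^\alpha$.

Represent $f\in\mathcal K$ by a distribution on the leaves, and let $m_v$ be the mass below node $v$. Then $f(v,\cdot)=a\sum_\sigma m_{v\sigma}g_\sigma$. Call $v$ *heavy* if $m_v\ge1/J$. The heavy nodes form a subtree with at most $J$ nodes per level, and $|f(v,\cdot)|\le u$ at all other nodes.

For heavy $v$, let $\bar m_v$ be $m_v$ rounded down to a multiple of $1/(JR)$. Set $\bar m_v=0$ elsewhere. At a heavy internal node,
$$f(v,\cdot)\in a\sum_\sigma\bar m_{v\sigma}g_\sigma+q_v\Lambda\mathcal W,$$
where $q_v$ is $\sum_\sigma(m_{v\sigma}-\bar m_{v\sigma})$ rounded up to the same grid. The non-heavy children of heavy nodes root disjoint subtrees, so their total mass is at most one. Each of the two roundings contributes at most one more. Thus $\sum_vq_v\le3$.

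On each level, there are at most $4^J$ choices for the numbers of heavy children and $|\mathcal S|^J$ choices for their labels. There are at most $\binom{3JR+J}{J}^2\le(4eR)^{2J}$ choices for the rounded values. The logarithm of the total number of choices is therefore $\lesssim RJ\tau\le2\rho(G/u)^\alpha$.

Given these choices, cover each set $q_v\Lambda\mathcal W$ using (6). Since $\alpha\ge1$, we have $\sum_vq_v^\alpha\le9$. This proves (7).

Now $\rho\le H$ gives $\rho G^\alpha\lesssim a_0^\alpha$. By (5), $\Lambda\lesssim a_0\sqrt{kL/n}\le a_0k^{1/2-1/\alpha}$. The right side of (7) is thus $\lesssim a_0^\alpha u^{-\alpha}$. Since $\log\mathcal N_{2u}(\mathcal F)\le2\log\mathcal N_u(\mathcal K)$, choosing $a_0=\ell^{-C}$ gives (1) with $A=1$.

**The strategy.** Take $\mathsf n=N(0,1)$ and $\psi=\sin$. Put $\beta=1/\ell$, $M=\lceil2B/k\rceil$ and $p=c\tau/k$, with $c$ small enough that $p\le1/20$. The hidden variable consists of random seeds and vectors $\sigma_1,\dots,\sigma_R$. Their coordinates are independent and equal $+1,-1,0$ with probabilities $p,p,1-2p$.

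The strategy starts at the root. In round $t$, the context consists of the current node and a uniform cell $x$. The labels $U,W$ are independent $N(\theta_t(x),1)$ variables, where
$$\theta_t=\beta(Mk)^{-1/2}g_{\sigma_t},\qquad\text{so that}\qquad b_t=e^{-1/2}\sin\theta_t.$$

After the round, the strategy forms two tables with $M$ labels per cell, one for $U$ and one for $W$. It uses the first $M$ observed labels in each cell and simulates any missing entries from its seeds. It computes
$$\bar U_j=(Mk)^{-1/2}\sum_{x\in[k]}\sum_{i\le M}\chi_j(x)U_{x,i},$$
and likewise $\bar W_j$. Given $\sigma_t$, these are independent $N(\beta\sigma_{tj},1)$ variables. The components of the tables orthogonal to them are independent standard Gaussian noise.

For $s=\pm1$, let $\lambda_s(y)=e^{s\beta y-\beta^2/2}$ and $\bar\lambda_s=\min\{\lambda_s,2\}$. The strategy draws a vector $\hat\sigma_t$ coordinate by coordinate. If $\sigma_{tj}\ne0$, it sets $\hat\sigma_{tj}=\sigma_{tj}$. Otherwise it creates a *decoy* $\hat\sigma_{tj}=s$ with probability
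$$\frac p{1-2p}\,\bar\lambda_s(\bar U_j)\big(2-\bar\lambda_s(\bar W_j)\big),\qquad s=\pm1,$$
and sets $\hat\sigma_{tj}=0$ with the remaining probability. It then moves to the child labeled $\hat\sigma_t$, or to the child labeled $0$ if $\hat\sigma_t\notin\mathcal S$.

**Bounding the information.** The triples $(\bar U_j,\bar W_j,\hat\sigma_{tj})$ are i.i.d. across coordinates and rounds. Relative to two standard Gaussians $(u,w)$, their density on $\{\hat\sigma_{tj}=s\}$ is
$$d_s(u,w)=2p\,\bar\lambda_s(u)+p\big[\lambda_s(u)\lambda_s(w)-\bar\lambda_s(u)\bar\lambda_s(w)\big],\qquad s=\pm1.$$
The bracket vanishes unless a truncation occurs. Thus the decoys cancel the dependence on $w$ at the revealed coordinates. The remaining density $d_0$ takes values in $[1-10p,1]$.

Compare this law with the one in which $\bar W_j$ is replaced by independent standard noise. The $\chi^2$-divergence is
$$\sum_{s\in\{0,\pm1\}}\mathbb E_u\frac{\operatorname{Var}_wd_s(u,w)}{\mathbb E_wd_s(u,w)}.$$
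The term $s=0$ is at most $200p^2$. For $s=\pm1$, we have $\mathbb E_wd_s\ge p\lambda_s(u)$, so the term is at most
$$p\,\mathbb E\big[\lambda_s(u)\lambda_s(w)^2\,\mathbf 1\{\max(\lambda_s(u),\lambda_s(w))>2\}\big]\le Cp\,e^{-c'\ell^2}\le p^2.$$
The total Kullback–Leibler divergence is therefore at most $202Rkp^2$. By (5), this is at most $c_0L$ when $c$ is small.

By (5) and a Chernoff bound, with probability $1-o(1)$ no cell receives more than $M$ samples in any round. Let $P$ be the law of the data conditioned on this event. The event depends only on the sampled cells, which are independent of the tables and of $\hat\sigma$.

On this event, $(X,U)$ is a function of the cells, the $U$-tables and $\hat\sigma$. The labels $W$ are distinct entries of the $W$-tables. Data processing now gives $\mathcal I(P)\le c_0L$.

**Visibility.** The coordinates of $\sigma_t$ are independent, symmetric, and nonzero with probability at most $10p$. The same holds for $\hat\sigma_t$. By Bernstein's inequality, with probability $1-o(1)$ all these vectors lie in $\mathcal S$, and $\sum_t\|\sigma_t\|_1\ge Rkp=c\rho$.

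On this event, take $f=f_{(\hat\sigma_1,\dots,\hat\sigma_R)}$. Since $\hat\sigma_t$ agrees with $\sigma_t$ on the support of $\sigma_t$,
$$\frac1R\sum_t\langle f,\theta_t\rangle_{\mu_t}=\frac{a\beta}{R\sqrt{Mk}}\sum_t\|\sigma_t\|_1\ge\frac{c'G}{\ell^3}\sqrt{\frac\rho n}.$$
Replacing $\theta_t$ by $\sin\theta_t$ changes this by at most $G(\ell\sqrt{\rho/n})^3$, which is negligible because $\rho\le H$. Finally, $\|f\|_\mu\le G=a_0\ell^2\sqrt{\rho/n}$. Hence (4) holds at radius $\rho/\ell^C$, and Lemma 1 completes the proof. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

Let $\mathsf n$ be the law of a fair sign, and let $\psi(\pm1)=\pm1$. For $\|b\|_\infty\le1/2$, let $P_b$ be the law with $X\sim\nu$ and
$$P_b(U=u,W=w\mid X)=\tfrac14\big(1+b(X)(u+w)\big),\qquad u,w\in\{\pm1\}.$$
Both labels have conditional mean $b(X)$. The law is affine in $b$, and $\mathrm{KL}(P_b\|P_0)\le2\|b\|_\nu^2$.

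**Proof of Theorem 3.** Fix $\eta\le1/4$ and set $S=n\eta^2\epsilon^2$. Suppose that $S\le h/40$, and let $J=\lfloor h/(40S)\rfloor$.

Draw $f$ uniformly from the given functions $\{f_j\}$. Generate $JR$ rounds of $B$ triples as follows. Let $m_i$ be the posterior mean of $f$ after $i$ triples. A round that begins after $i_0$ triples uses the law $P_{\eta(f-m_{i_0})}$.

The errors $e_i=\mathbb E\|f-m_i\|_\nu^2$ are nonincreasing, and $e_0\le\epsilon^2$. Divide the process into $J$ consecutive windows of $R$ rounds. In some window, $e_i$ falls by at most $\epsilon^2/J$. Our strategy is this window, with $f$ and the earlier triples as its hidden variable.

Within a round, the law of triple $i+1$ given the previous triples is $P_{\eta(m_i-m_{i_0})}$. Moreover, $\mathbb E\|m_i-m_{i_0}\|_\nu^2=e_{i_0}-e_i$. By the chain rule and convexity, the law $P$ of the window satisfies
$$\mathcal I(P)\le\mathrm{KL}(P\|P_0^{\otimes n})\le\frac{2\eta^2B\epsilon^2}{J}\le\frac{160S^2}{Rh}.$$
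This is at most $c_0L$ for $S=c\min\{n\epsilon^2,h,\sqrt{hRL}\}$.

Each triple carries at most $2\eta^2\epsilon^2$ nats about $f$, so the whole process carries at most $h/20$. The average signal in the window is $\bar b=\eta(f-\bar m)$, where $\bar m$ depends only on the triples and lies in the convex hull of $\{f_j\}$. By Fano's inequality, $\|f-\bar m\|_\nu\ge\kappa\epsilon/2$ with probability at least $0.9$. In that case,
$$2\max_j|\langle f_j,\bar b\rangle_\nu|\ge\langle f-\bar m,\bar b\rangle_\nu\ge\eta\kappa^2\epsilon^2/4.$$
Thus (4) holds at radius $\kappa^4S/128^2$.

For the term $L$, choose $j$ with $\|f_j\|_\nu\ge\kappa\epsilon/2$ and use $P_{\eta f_j}$ in every round. Then $\mathcal I(P)\le2S$, and (4) again holds at radius $\kappa^4S/128^2$. We may therefore take $S=c\min\{n\epsilon^2,L\}$. Apply Lemma 1 to the better of the two strategies. ∎

**Proof of Corollary 1.** Take a $u$-separated subset of $\mathcal F$ in $L^2(\nu)$ with log-cardinality at least $A'u^{-\alpha}$. For a large constant $C$, condition (1) covers $\mathcal F$ by at most $\exp(A'u^{-\alpha}/2)$ balls of radius $Cu$. One ball therefore contains at least $\exp(A'u^{-\alpha}/2)$ of the separated points.

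Fix one such point $f_0$ and map each of them to $(f-f_0)/2\in\mathcal F$. This verifies the hypothesis of Theorem 3 at every small $\epsilon$, with $h\asymp\epsilon^{-\alpha}$ and constant $\kappa$. Taking $\epsilon^2=\rho_{\rm ker}/n$ gives the first term. Taking $\epsilon$ constant gives the second. ∎

**A nonconvex example.** Let $\eta=cn^{-1/(2+\alpha)}$, and let $k$ be the largest power of two not exceeding $\exp(\eta^{-\alpha})$. The class $\{\eta\chi_j:j\le k\}$ satisfies (1). With $\nu$ uniform on $[k]$, sample from $P_{\eta\chi_j}$ for a uniform hidden $j$. The $\chi^2$-divergence from $P_0^{\otimes n}$ is at most $(1+2\eta^2)^n/k=o(1)$. Inequality (4) holds at radius $n\eta^2/256\asymp H$, so Lemma 1 applies.

## C Proofs of the upper bounds

### C.1 Preliminaries and a quadratic statistic

Let $g$ denote a standard Gaussian vector, and let $\mathsf G(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$. The expectation of a convex function of a centered Gaussian vector is monotone in its covariance; we call this *Gaussian comparison*. We also use two concentration inequalities.

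- **Freedman's inequality [Fre75].** For a martingale $M$ with increments bounded by $b$, the probability that $|M|>C(\sqrt{vx}+bx)$ while its predictable variance is at most $v$ is at most $2e^{-x}$.
- **Talagrand's inequality [KR05].** Let $Z$ be a supremum of sums of independent centered variables bounded by $b$, where each sum has variance at most $v$. Then $Z\le C(\mathbb EZ+\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.

For each pair $(Q,\pi)$ we use $O(n)$ events, each with failure probability at most $(nN)^{-5}$. Since $\log(nN)\lesssim L$, this costs $x\lesssim L$. Events shared by all pairs fail with total probability $O(n^{-4})$. A union bound then gives the required confidence.

Put $m=\lfloor B/5\rfloor$. In each round, the first $3m$ contexts form a *reference sample*, and the first $m$ of them form the vector $z_t$. The next $2m$ transitions form two batches $(X_i,y_i)_{i\le m}$ and $(X_i',y_i')_{i\le m}$. Here $y\in[-3,3]$ is the TD error of $(Q,\pi)$. Let $\mathbb E_t$ denote expectation given the earlier rounds and the current reference sample.

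From the reference sample we will construct vector-valued maps $\phi_i$, depending on $t$, such that
$$\sup_x\|\phi_i(x)\|\le L^{-1/2},\qquad\Big\|\sum_i\mathbb E_t\,\phi_i(X_i)\phi_i(X_i)^\top\Big\|_{\rm op}\lesssim1,\qquad\sum_i\mathbb E_t\|\phi_i(X_i)\|^2\lesssim k.\tag{8}$$
Whether the construction succeeds is determined before the two batches are drawn. In martingale arguments, we may therefore discard unsuccessful rounds and then restrict to the event that there are none. Define
$$F_t=\sum_iy_i\phi_i(X_i),\qquad F_t'=\sum_iy_i'\phi_i(X_i'),\qquad\bar F_t=\mathbb E_tF_t,$$
and set $T=\sum_t\langle F_t,F_t'\rangle$ and $\bar T=\sum_t\|\bar F_t\|^2$.

**Lemma 2.** *If (8) holds with $k\ge L$, then with high probability $|T-\bar T|\lesssim\sqrt{L\bar T}+\sqrt{kRL}$.*

*Proof.* Write
$$T-\bar T=\sum_t\langle\bar F_t,F_t-\bar F_t\rangle+\sum_t\langle F_t,F_t'-\bar F_t\rangle.$$
In each sum, the first factor $v_t$ is known before the relevant batch is drawn. For a dyadic $V\in[1,n^4]$, stop before the round in which $\sum_t\|v_t\|^2$ would exceed $V$. Sample by sample, the stopped sum is a martingale with increments at most $6\sqrt{V/L}$ and variance $\lesssim V$. Freedman's inequality and a union bound over $V$ show that each sum is $\lesssim\sqrt{L(1+\sum_t\|v_t\|^2)}$ in absolute value.

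Talagrand's inequality over the unit ball gives $\|F_t-\bar F_t\|\lesssim\sqrt k+\sqrt L$ in every round. Hence $\sum_t\|F_t\|^2\lesssim\bar T+Rk$, which proves the claim. ∎

### C.2 Proof of Theorem 2

We may assume that $\mathcal X$ is finite. Indeed, (1) yields a finite partition of $\mathcal X$ on whose cells every test function varies by at most $n^{-2}$. Replacing contexts by representatives of their cells affects only the constant in the radius.

Set $k=\lceil(n/L)^{\alpha/2}\rceil$ and $\rho=\sqrt{kRL}\asymp\rho_{\rm cvx}$. Since $k\ge H\ge RL$, we have
$$\rho\ge RL\qquad\text{and}\qquad\sqrt m\,k^{1/2-1/\alpha}\le\rho/R.\tag{9}$$
The following lemma is the main step. We write $f(z)\in\mathbb R^m$ for the vector of values of $f$ on $z$.

**Lemma 3 (Splitting the test class).** *Take $3m$ independent draws from an unknown distribution, and let $z$ consist of the first $m$. From these draws one can construct maps $\phi_i:\mathcal X\to\mathbb R^m$ and $w_i:\mathcal X\to[0,1]$, for $i\le m$, with the following property. Define $h_{i,f}$ by*
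$$f(x)=\langle\phi_i(x),f(z)\rangle+w_i(x)f(x)+h_{i,f}(x).$$
*With probability at least $1-n^{-10}$, the bounds (8) hold for fresh draws $X_1,\dots,X_m$, and*
$$\sum_i\mathbb E\,w_i(X_i)\lesssim kL,\qquad\mathbb E\sup_{f\in\mathcal F}\sum_ig_ih_{i,f}(X_i)\lesssim\rho/R.\tag{10}$$

See Appendix C.4 for the proof. Apply the lemma in every round, and define
$$S(f)=\sum_t\Big\{\sum_iy_if(X_i)-\langle F_t,f(z_t)\rangle\Big\},\qquad\|f\|_z^2=\sum_t\|f(z_t)\|^2.$$
For $\bar\rho=C(\log n)^C\rho$, let $\widehat{\mathcal C}^\pi$ contain the predictors that satisfy
$$T\le\bar\rho\qquad\text{and}\qquad|S(f)|\le\sqrt{\bar\rho}\,\|f\|_z+\bar\rho\quad\text{for all }f\in\mathcal F.\tag{11}$$
We need three estimates, each uniform over $\mathcal F$.

**Comparison of norms.** We claim that
$$\|f\|_z^2\lesssim n\|f\|_\mu^2+1\qquad\text{and}\qquad n\|f\|_\mu^2\lesssim\|f\|_z^2+1.\tag{12}$$
For a fixed set $E$, the number of points of $z_1,\dots,z_R$ in $E$ has compensator $mR\mu(E)$. By the multiplicative Chernoff bound for martingales, each of these two quantities is at most twice the other plus $2x$, with probability at least $1-2e^{-x}$.

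For dyadic $u\in[1/n,1]$, let $f_u$ approximate $f$ in a $u/4$-net. Then
$$\{|f|\ge u\}\subseteq\{|f_u|\ge3u/4\}\subseteq\{|f|\ge u/2\}.$$
A union bound over the middle sets costs $x\lesssim u^{-\alpha}$. Multiply the resulting inequalities by $u^2$ and sum over $u$. Since $\sum_uu^{2-\alpha}\le C$, this proves (12).

**The weighted remainder.** Let $M_1(f)$ be the sum of $y_iw_i(X_i)f(X_i)$ over $t$ and $i$, centered by $\mathbb E_t$. Consider the measure $\omega=\sum_{t,i}w_i\,\mu_t$. It satisfies $\omega\le n\mu$, and its mass is $\lesssim kLR=\rho^2$. For a fixed function $\varphi$, Freedman's inequality and a dyadic union bound give
$$|M_1(\varphi)|\lesssim\|\varphi\|_\omega\sqrt x+\|\varphi\|_\infty x$$
with probability at least $1-e^{-x}$, for $x\ge1$.

Chain along sup-norm nets at dyadic scales from $u_0=L^{-1/\alpha}$ down to $u_1=\rho^{-2/\alpha}$. At scale $u$, the union bound costs $x\lesssim u^{-\alpha}$. The contributions are as follows.

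- The first approximation contributes $\lesssim\sqrt L(\sqrt n\|f\|_\mu+\rho u_0)+L$, where $\sqrt Lu_0\le1$.
- A link at scale $u$ contributes $\lesssim\rho u^{1-\alpha/2}+u^{1-\alpha}\lesssim\rho$.
- The final error contributes $\lesssim u_1\rho^2\le\rho$, because Freedman's inequality also gives $\sum_{t,i}w_i(X_i)\lesssim\rho^2$.

Therefore
$$|M_1(f)|\lesssim\sqrt{nL}\,\|f\|_\mu+\rho.\tag{13}$$

**The remainder of small width.** Let $M_{2,t}(f)$ be the sum $\sum_iy_ih_{i,f}(X_i)$ in round $t$, centered by $\mathbb E_t$. Symmetrization, contraction and (10) give $\mathbb E_t\sup_f|M_{2,t}(f)|\lesssim\rho/R$.

Put $s_t(f)=1+\sqrt m\|f\|_{\mu_t}+\|f(z_t)\|$. On the set $\{f:s_t(f)\le s\}$, the bounds (8) show that the variance is $\lesssim s^2$ and that the summands are at most $C(1+s/\sqrt L)$. Talagrand's inequality, with a union bound over dyadic $s$, yields
$$|M_{2,t}(f)|\lesssim\rho/R+L+\sqrt L\,s_t(f).$$
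Sum over $t$, and use Cauchy–Schwarz, (9) and (12). This gives
$$\sum_t|M_{2,t}(f)|\lesssim\sqrt{n\rho}\,\|f\|_\mu+\rho.\tag{14}$$

**Proof of the inclusions (3).** By (13) and (14),
$$\Big|S(f)-mR\langle f,\mathcal B^\pi Q\rangle_\mu+\sum_t\langle\bar F_t,f(z_t)\rangle\Big|\lesssim\sqrt{n\rho}\,\|f\|_\mu+\rho.\tag{15}$$
If $Q=Q^\pi$, the TD error has conditional mean zero given the context, so every $\bar F_t$ vanishes. Lemma 2, (12) and (15) then show that $Q^\pi$ satisfies (11).

Conversely, suppose that $Q$ satisfies (11). Lemma 2 gives $\bar T\lesssim\rho$. By (15), Cauchy–Schwarz and (12),
$$mR\,|\langle f,\mathcal B^\pi Q\rangle_\mu|\lesssim|S(f)|+\sqrt{\bar T}\,\|f\|_z+\sqrt{n\rho}\,\|f\|_\mu+\rho\lesssim\sqrt{n\rho}\,\|f\|_\mu+\rho.$$
Since $mR\asymp n$, we conclude that $Q\in\mathcal C^\pi(C(\log n)^C\rho)$. ∎

### C.3 Proof of Theorem 4

If $\rho\ge n/5$, every predictor lies in $\mathcal C^\pi(45\rho)$ and there is nothing to prove. Otherwise $B\ge5$, because $R\le\rho$.

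Set $k=\rho^2/(RL)$ and $\lambda=C(\log n)\rho/R\ge CL\log n$. Let $\widehat\Sigma_t=\sum_{x\in z_t}K_x\otimes K_x$. The intrinsic-dimension Bernstein inequality [Min17] has the following standard consequence: when $\|K_x\|\le1$ and $\lambda\ge C\log n$, with probability at least $1-n^{-10}$,
$$\tfrac12(m\Sigma_{\mu_t}+\lambda)\preceq\widehat\Sigma_t+\lambda\preceq\tfrac32(m\Sigma_{\mu_t}+\lambda).$$
The maps $\phi_i(x)=(\widehat\Sigma_t+\lambda)^{-1/2}K_x$ then satisfy (8), since $D(\lambda/m)\le D(\rho/n)\le k$.

Accept $Q$ when $T\le C(\log n)^C\rho$. By Lemma 2, $Q^\pi$ is accepted, and every accepted predictor has $\bar T\lesssim\rho$. For such a predictor and any $f\in\mathcal F$,
$$mR\,|\langle f,\mathcal B^\pi Q\rangle_\mu|=\Big|\sum_t\big\langle\bar F_t,(\widehat\Sigma_t+\lambda)^{1/2}f\big\rangle\Big|\lesssim\sqrt\rho\,\sqrt{n\|f\|_\mu^2+\rho}.$$
This proves (3) at the stated radius.

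Finally, if $\varsigma_j$ is the $j$th eigenvalue of $\Sigma_\nu$, then $\mathcal F$ contains a $j$-dimensional $L^2(\nu)$-ball of radius $\sqrt{\varsigma_j}$. Condition (1) forces $\varsigma_j\le Cj^{-2/\alpha}$, so $D(\lambda)\le C\lambda^{-\alpha/2}$. Substituting this bound verifies the choice $\rho=C\rho_{\rm ker}$. ∎

### C.4 Proof of Lemma 3

We begin with a geometric fact.

**Lemma 4.** *Let $K\subset\mathbb R^d$ be the restriction of $\mathcal F$ to $d\le n$ points. There is an orthogonal projection $P$ of rank at most $k$ such that $\mathsf G((I-P)K)\lesssim\sqrt d\,k^{1/2-1/\alpha}$.*

*Proof.* We use the estimate of Figiel, Tomczak-Jaegermann and Pisier [Pis89, Chapters 2–3]. For every symmetric convex body $K'\subset\mathbb R^p$, there is a positive definite matrix $T$ with
$$\mathsf G(TK')\;\mathbb E\|T^{-1}g\|_{K'}\le Cp\log(p+1).\tag{16}$$

Let $E$ be a subspace of dimension $p\ge2$, with unit ball $B_E$. Put $\delta=\sqrt d\,p^{-1/\alpha}$ and $K'=\overline{P_EK}+\delta B_E$. By (1), $K'$ is covered by $e^{Ap}$ balls of radius $2\delta$.

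Take $T$ from (16), scaled so that its $\lceil p/2\rceil$th smallest eigenvalue is one. Let $E'$ be spanned by the $\lceil p/2\rceil$ lowest eigenvectors, and write $b=\mathbb E\|T^{-1}g\|_{K'}$. By Gaussian comparison and Markov's inequality, $P_{E'}g\in2bK'$ with probability at least $1/2$. The covering bounds this probability by $e^{Ap}(Cb\delta/\sqrt p)^{\lceil p/2\rceil}$, so $b\ge c\sqrt p/\delta$. Gaussian comparison and (16) now give
$$\mathsf G(P_{E\ominus E'}K)\le\mathsf G(TK')\lesssim\sqrt d\,p^{1/2-1/\alpha}.$$

Start from $E=\mathbb R^d$ and repeat until the dimension is at most $k$. Because $\alpha<2$, the widths of the removed parts sum geometrically to the stated bound. ∎

The rest of the proof has two steps. We first split the class on a given sample, and then extend the splitting to fresh points.

**Step 1: Splitting within a sample.** Let $x,z\in\mathcal X^m$ be independent samples. We show that, with probability at least $1-n^{-30}$, there are $\Phi\in\mathbb R^{m\times m}$ and $w\in\{0,1\}^m$ such that
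$$\|\Phi\|_{\rm op}\le2,\quad\operatorname{rank}\Phi\le k,\quad\|\Phi e_i\|\le L^{-1/2},\quad\|w\|_1\lesssim kL,\quad\mathbb E_g\sup_f\sum_ig_ih_i(f)\lesssim\frac\rho R,\tag{17}$$
where $h_i(f)=(1-w_i)f(x_i)-\langle\Phi e_i,f(z)\rangle$.

Generate $m$ pairs of points first. Independent fair coins will decide which member of pair $i$ becomes $x_i$ and which becomes $z_i$. Apply Lemma 4 to the $2m$ points. Write $P=UU^\top$, where $U$ has orthonormal columns and rows $u_j$.

Let $G=n^{-4}I+\sum_ju_ju_j^\top$, with the sum taken over the points not yet deleted. Put $\vartheta=1/(CL\log n)$. While some remaining point has $u_j^\top G^{-1}u_j>\vartheta$, delete its pair and update $G$. Each deletion multiplies $\det G$ by at most $1-\vartheta$, and $\log\det G$ can fall by at most $5k\log n$. Hence $\lesssim kL$ pairs are deleted. Let $w$ indicate these pairs.

Now toss the coins. Let $U_x$ and $U_z$ contain the rows assigned to $x$ and $z$, with deleted rows set to zero. Put $G_z=n^{-4}I+U_z^\top U_z$. For fair signs $\varepsilon_i$,
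$$G^{-1/2}G_zG^{-1/2}\succeq\tfrac12I+\tfrac12\sum_i\varepsilon_iA_i,$$
where $A_i$ is the difference of the two matrices $G^{-1/2}u_ju_j^\top G^{-1/2}$ in a remaining pair $i$. We have $\sum_iA_i^2\preceq2\vartheta I$. The matrix Rademacher bound [Tro15, Theorem 4.1.1] states that
$$\mathbb P\Big(\Big\|\sum_i\varepsilon_iA_i\Big\|_{\rm op}\ge s\Big)\le2k\exp\Big(-\frac{s^2}{2\|\sum_iA_i^2\|_{\rm op}}\Big).$$
Therefore $G_z\succeq G/4$ with probability at least $1-n^{-30}$.

On this event, set $\Phi=U_zG_z^{-1}U_x^\top$. Then $\|\Phi\|_{\rm op}\le2$ and $\|\Phi e_i\|^2\le4\vartheta\le1/L$. If $\mathbf f$ is the vector of values of $f$ on the $2m$ points, then
$$(h_i(f))_{i\le m}=n^{-4}U_xG_z^{-1}U^\top\mathbf f+\Psi(I-P)\mathbf f,$$
where $\Psi v=\operatorname{diag}(1-w)v_x-\Phi^\top v_z$ has operator norm at most three. The first term has Euclidean norm at most $2n^{-2}\sqrt{2m}$. By Gaussian comparison, Lemma 4 and (9), the second has Gaussian width $\lesssim\rho/R$. This proves (17).

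For each $(x,z)$, fix a choice of $(\Phi,w)$ satisfying (17) if one exists. Otherwise take $\Phi=0$ and $w=0$. This rule does not depend on the sampling distribution.

**Step 2: Extension to fresh points.** View $h_i$ as a signed measure on $\mathcal X$, and write $v_i(x)=(\Phi e_i,w_i,h_i)$, suppressing $z$. Let $x^1,x^2$ be the other two thirds of the reference sample.

For $a\in\mathcal X$, define $\bar v_i(a)$ as the average of $v_i(x)$ over the $2^{m-1}$ choices with $x_i=a$ and $x_j\in\{x_j^1,x_j^2\}$ for $j\ne i$. Its first two components define $\phi_i(a)$ and $w_i(a)$. By linearity, its third component is $f\mapsto h_{i,f}(a)$. Averaging preserves the bounds $\|\phi_i\|\le L^{-1/2}$ and $0\le w_i\le1$.

Let $x^0$ be a fresh sample, and let $E$ be the set of points in $z,x^0,x^1,x^2$. For an array $V=(\Phi,w,h)$ with $m$ columns, define the random seminorm
$$[V]=\max\Big\{\|\Phi\|_{\rm op},\ \frac{\|\Phi\|_F}{\sqrt k},\ \frac{\|w\|_1}{kL},\ \frac R\rho\,\mathbb E_g\sup_f\sum_ig_ih_i(f\mathbf 1_E)\Big\}.$$
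It is invariant under sign changes of columns, and $[V]\le n\|V\|_2$ for the Euclidean norm of the array. The arrays $(v_i(x))_i$ and $\bar V=(\bar v_i(x_i^0))_i$ have Euclidean norm at most $n$. On random arrays, define the seminorm
$$\|V\|_*=\inf_{b\ge0}\big\{b+n^{20}\,\mathbb E([V]-b)_+\big\}\le n^{21}\big(\mathbb E\|V\|_2^2\big)^{1/2}.$$

It suffices to prove that $\|\bar V\|_*\le\kappa$ for some $\kappa\lesssim1$. Indeed, this gives $\mathbb E([\bar V]-\kappa)_+\le\kappa n^{-20}$, while
$$[\bar V]^2\le2\kappa^2+2n^2([\bar V]-\kappa)_+.$$
By Markov's inequality, $\mathbb E_{x^0}[\bar V]^2\lesssim1$ with probability at least $1-n^{-10}$ over the reference sample. This implies (8) and (10).

Attach an independent fair sign to every point, writing $\zeta_i^b=(x_i^b,\varepsilon_i^b)$ for $b=0,1,2$. Define $V(\zeta)=(\varepsilon_iv_i(x))_i$. For $s\in[0,1/2]$, let $\mathsf P(s)$ be the average of $V$ when slot $i$ is independently filled by $\zeta_i^0,\zeta_i^1,\zeta_i^2$ with probabilities $s,\frac{1-s}2,\frac{1-s}2$. This is a polynomial in $s$. Every fixed filling is an i.i.d. sample, so Step 1 and convexity give
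$$\|\mathsf P(s)\|_*\lesssim1\qquad\text{for }0\le s\le1/2.\tag{18}$$

Conditionally on $z$, take the Hoeffding decomposition $V=\sum_{I\subseteq[m]}V_I$. Let $\mathsf P_j(s)$ be the contribution to $\mathsf P(s)$ from the sets with $|I|=j$. It is a polynomial of degree at most $j$. Terms with different sets $I$, or with different fillings of the same set, are orthogonal. Hence
$$\mathbb E\|\mathsf P_j(s)\|_2^2=\Big(s^2+\frac{(1-s)^2}2\Big)^j\sum_{|I|=j}\mathbb E\|V_I\|_2^2\le2^{-j}n^2,$$
and so $\|\mathsf P_j(s)\|_*\le n^{22}2^{-j/2}$.

A. A. Markov's inequality states that a polynomial $q$ of degree $j$ satisfies $|q'(0)|\le4j^2\max_{[0,1/2]}|q|$. By duality, it holds for vector-valued polynomials in any seminorm. Put $j_0=\lceil C\log n\rceil$. Apply the inequality to $\sum_{j\le j_0}\mathsf P_j$, and separately to each $\mathsf P_j$ with $j>j_0$. With (18), this gives
$$\|\mathsf P'(0)\|_*\le4j_0^2\sup_s\|\mathsf P(s)\|_*+8n^{22}\sum_{j>j_0}j^22^{-j/2}\lesssim1.$$

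The derivative $\mathsf P'(0)$ is the sum over $i$ of the effect of placing $\zeta_i^0$ in slot $i$ alone. In the $i$th term, only column $i$ depends on $\varepsilon_i^0$. The part of $\mathsf P'(0)$ that is odd under $\varepsilon^0\mapsto-\varepsilon^0$ is therefore exactly $(\varepsilon_i^0\bar v_i(x_i^0))_i$. The triangle inequality and sign invariance give $\|\bar V\|_*\le\|\mathsf P'(0)\|_*\lesssim1$, as required. ∎
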